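\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}

\title{A Sharp Moment Criterion for the CLT and the Scaling Limits of Finite State Non-stationary Markov Reward Processes}
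\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cumulative rewards of non-stationary Markov processes with a fixed number $d\ge2$ of states, without assuming irreducibility, mixing, or bounds on the transition rates. Suppose that the reward collected at any one deterministic instant has asymptotically negligible variance. We show that if the cumulants of orders $3,\dots,2d$ are asymptotically negligible over all time windows, then the reward obeys the central limit theorem, and its finite-dimensional distributions are asymptotically those of a deterministically time-changed Brownian motion. The converse holds under uniform integrability, and $2d$ cannot be replaced by $2d-1$. We also describe the non-Gaussian alternatives. Every nondegenerate scaling limit that is continuous in probability has a matrix L\'evy--Khintchine representation of order at most $d$. If its paths are continuous, it is a self-similar integral whose drift and volatility switch among at most $d$ regimes, independently of the driving Brownian motion. We determine exactly which such integrals arise from finite state models.
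\end{abstract}

\section{Introduction}

A call center or production line whose load varies with the hour is commonly modeled by a Markov jump process $X$ with time-dependent rate matrices $Q(t)$, and its performance is measured by a cumulative reward $R(t)$. Planning calculations usually replace $R(t)$ by a normal random variable with the same mean and variance. Fischer and Glynn \cite{FG} justify this practice with a central limit theorem (CLT) for finite state processes in which $Q(\cdot)$ need only be measurable. They require a fixed irreducible transition graph on which the rates are bounded above and away from zero, so that $X$ forgets its past geometrically fast.

These bounds fail when a transition is switched off for long stretches, or when a secular trend slows part of the system down. The normal approximation may then be right or wrong. This leaves two questions: how does one tell which, and what else can the limit be? We address both without any ergodic hypothesis on the dynamics.

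Let $X$ have $d\ge2$ states. Write $R(s,t)=R(t)-R(s)$ for the reward over the \emph{window} $[s,t]$, let $\kappa_k$ denote the $k$th cumulant, and put $\sigma(T)^2=\sup_{s\le t\le T}\Var R(s,t)$. Suppose that $R$ is right continuous with left limits in $L^2$, and that lump sums paid at deterministic times in $[0,T]$ have variance $o(\sigma(T)^2)$, uniformly. Theorem \ref{thm:clt} shows that the condition
\begin{equation}\label{eq:intro}
\sup_{s\le t\le T}|\kappa_k(R(s,t))|=o(\sigma(T)^k),\qquad k=3,\dots,2d,
\end{equation}
implies that
\[
\frac{R(0,T)-\E R(0,T)}{\sqrt{\Var R(0,T)}}\Rightarrow\mathcal N(0,1)
\]
as $T\to\infty$. It also implies that rewards over disjoint windows are asymptotically independent, although $X$ itself need not lose memory at all. For jump processes, the cumulants in \eqref{eq:intro} are obtained from the same kind of linear differential equations as the mean and variance \cite{BAS,Norberg}.

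The second question concerns limits $W$ of the centered and rescaled processes $(R(uT):u\ge0)$. Theorem \ref{thm:cont} shows that a nondegenerate limit with continuous paths has the law of
\begin{equation}\label{eq:class}
W(u)=\int_0^u s^{H-1}\beta(\log s)\,ds+\int_0^u s^{H-1/2}\varsigma(\log s)\,dB(s),
\end{equation}
where $H>0$, $B$ is a Brownian motion, and $(\beta,\varsigma)$ is a stationary step process that takes at most $d$ values and is independent of $B$. Its law is specified by $O(d^2)$ parameters, however irregular $Q(\cdot)$ may be.

In summary, we prove:
\begin{enumerate}[label=(\arabic*)]
\item a criterion for joint asymptotic normality of the window rewards in terms of $2d$ moments, valid for triangular arrays with negligible scheduled rewards, and necessary under uniform integrability (Theorem \ref{thm:clt}); four moments suffice if the window variances are asymptotically additive;
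\item that $2d-1$ moments do not suffice, for any $d\ge2$ (Proposition \ref{prop:sharp});
\item a matrix L\'evy--Khintchine formula for every nondegenerate scaling limit that is continuous in probability (Theorem \ref{thm:lk}), and a characterization of the limits with continuous paths (Theorem \ref{thm:cont}).
\end{enumerate}
Convergence of processes always refers to finite-dimensional distributions. Our proofs use compactness and give no rate of convergence.

The CLT for non-stationary chains goes back to Dobrushin \cite{Dob}, whose hypotheses are phrased through the contraction coefficient; see also \cite{SV,VN}. Peligrad \cite{Pel} uses the maximal correlation instead. Local limit theorems and optimal rates are known under uniform ellipticity \cite{DH,DS}, and optimal rates under $\phi$-mixing \cite{HW}. These results allow general state spaces, but each assumes a quantitative loss of memory. Non-Gaussian limits have been computed for particular chains whose transition probabilities decay like $1/n$ \cite{BC,DiS,EVW}. The zigzag process of \cite{EVW} is the case $H=1$, $\varsigma=0$, $\beta=\pm1$ of \eqref{eq:class}. The decomposition--separation theorem \cite{Sonin} shares our lack of hypotheses, but it describes the tail behavior of the states rather than the fluctuations of rewards. Criteria for normality that use finitely many moments are familiar on Wiener chaos \cite{NP}. We know of no earlier criterion of this kind, and no classification of scaling limits, for arbitrary finite state dynamics.

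Several tools are borrowed. The use of $-\log\det$ as a clock for a non-stationary chain is due to Goodman \cite{Good}. The sign-change argument for normal mixtures is from \cite{KMV}. The finite-dimensional representation of a stationary process, and its link with polyhedral cones, come from Dharmadhikari \cite{Dhar} and Heller \cite{Heller}. In our setting the cones move with time.

Section \ref{sec:slow} defines the models and reduces them, on a suitable interval, to a slowly switching chain. Section \ref{sec:gauss} shows that the moment conditions make the reward exactly Gaussian on a subinterval. Section \ref{sec:clt} turns this local statement into the CLT. Sections \ref{sec:scaling} and \ref{sec:cont} treat scaling limits, and Section \ref{sec:ex} gives examples.

\section{Reward Models and Their Slow Components}\label{sec:slow}

Let $\T$ be a linearly ordered set and let $|S|=d$. An $S\times\R$-valued process $((X(t),R(t)):t\in\T)$ is a \emph{$d$-state reward model} if, for every $t$, the families
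\[
(X(s),R(s,t):s\le t)\qquad\text{and}\qquad(X(u),R(t,u):u\ge t)
\]
are conditionally independent given $X(t)$. Equivalently, $X$ is Markov and, given $X(t_0),\dots,X(t_n)$ for $t_0\le\dots\le t_n$, the increments $R(t_{i-1},t_i)$ are independent, with laws that depend only on $(X(t_{i-1}),X(t_i))$. This is a Markov additive process with no regularity in time. The definition covers the accrued, jump-time, scheduled and external rewards of \cite{FG}, as well as discrete-time chains.

\begin{remark}\label{rem:limit}
The conditional independence says that
\[
\E[UF;X(t)=x]\,\p(X(t)=x)=\E[U;X(t)=x]\,\E[F;X(t)=x]
\]
for bounded continuous functions $U$ and $F$ of finitely many past and future coordinates, respectively. This identity survives weak limits. So a sequence of $d$-state reward models with tight marginals converges, along any ultrafilter, to a $d$-state reward model.
\end{remark}

The limit models that arise in the proof of the CLT are not indexed by a real interval. We therefore list the properties that they do have. For a reward model $(X,W)$, put $\rho(s,t)=\|W(s,t)\|_2$. An \emph{interval} is a set $[s,t]\subseteq\T$, and $\diam$ denotes diameter in the pseudometric $\rho$. An interval is \emph{active} if its diameter is positive.

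\begin{assumption}\label{a1}
$(X,W)$ is a $d$-state reward model with $d\ge2$, $\E W(s,t)=0$ and $\rho\le1$. Every decreasing sequence of intervals has a common point. Whenever $\diam[s,t]>\epsilon>0$, there are $u,u'\in[s,t]$ with
\begin{equation}\label{eq:cut}
\epsilon<\diam[s,u]\le5\epsilon,\qquad \epsilon<\diam[u',t]\le5\epsilon .
\end{equation}
\end{assumption}

Thus an active interval has active initial and final segments of arbitrarily small diameter. By the triangle inequality, it can also be cut into any prescribed number of active pieces.

For $s\le t$ and $\theta\in\R$, define operators from $L^2(X(t))$ to $L^2(X(s))$ by
\[
P_{s,t}h=\E[h\mid X(s)],\qquad K_{s,t}h=\E[e^{i\theta W(s,t)}h\mid X(s)].
\]
Both families are multiplicative over adjacent intervals, and
\begin{equation}\label{eq:KP}
\|(K_{s,t}-P_{s,t})h\|_2\le|\theta|\,\rho(s,t)\,\|h\|_\infty .
\end{equation}
The next result discards the rapidly moving part of $X$.

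\begin{proposition}\label{prop:slow}
Suppose that Assumption \ref{a1} holds and that some interval is active. There exist $r\le d$, $p_0>0$, an active interval $J_0$, a set of \emph{regular} times meeting every active subinterval of $J_0$, and for each regular $t\in J_0$ a function $Y(t)$ of $X(t)$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Y(t)$ takes $r$ values, each with probability at least $p_0$.
\item Let $s\le t$ in $J_0$, with $s$ regular. Then $K_{s,t}h$ is a function of $Y(s)$ if $[s,t]$ is active, and also if $t$ is regular and $h$ is a function of $Y(t)$. In particular, $(Y,W)$ is an $r$-state reward model on the regular times.
\item The transition matrices $p(s,t)$ of $Y$ are invertible, so that $\Lambda(s,t)=-\log|\det p(s,t)|$ is finite, non-negative and additive. For all small $\eta>0$, there is an active $J\subseteq J_0$ with regular endpoints and $\Lambda(J)\le\eta$, on which the values of $Y$ can be labeled $1,\dots,r$ so that
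\begin{equation}\label{eq:stay}
p(s,t)(x,x)\ge1-2\Lambda(s,t).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Choose an active $[a,b]$ for which the rank $r$ of $P_{a,b}$ is maximal, and work inside it. Since $P_{a,b}=P_{a,s}P_{s,t}P_{t,b}$, each $P_{s,t}$ has rank at least $r$, with equality if $[s,t]$ is active. Hence the ranges of $P_{t,u}$ over active $[t,u]$, which are nested, all equal one $r$-dimensional space $\cA_t$.

If $[t,u]$ is active, write $K_{t,u}=K_{t,v}K_{v,u}$ with $[t,v]$ active and of small diameter. By \eqref{eq:KP}, $K_{t,u}h$ is arbitrarily close to the complexification of $\cA_t$, and so belongs to it.

Let $\delta(s,t)\in[0,\infty)$ be minus the logarithm of the product of the $r$ largest singular values of $P_{s,t}$. This product is submultiplicative, so $\delta$ is superadditive. Call $t$ \emph{regular} if there are active intervals $[t,u]$ with $\delta(t,u)$ arbitrarily small.

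Every active interval contains a regular time. Indeed, cut it into three active pieces, and keep whichever of the first two has the smaller $\delta$. This reduces $\delta$ by at least half. Repeat, and let $t$ be a common point of the resulting intervals $[s_k,u_k]$. Then $[t,u_k]$ is active, because it contains a third piece, and $\delta(t,u_k)\to0$. It follows that every active interval contains any prescribed number of non-overlapping active intervals with regular endpoints.

Let $t$ be regular, $[t,u]$ active and $f\in\cA_t$. The nonzero singular values of $P_{t,u}$ lie in $[e^{-\delta(t,u)},1]$, so $f=P_{t,u}h$ with $\|h\|_2\le e^{\delta(t,u)}\|f\|_2$. Then
\[
\big\|P_{t,u}|h|-|f|\big\|_2^2\le\|h-f\|_2^2=\|h\|_2^2-\|f\|_2^2\le(e^{2\delta(t,u)}-1)\|f\|_2^2 .
\]
Therefore $|f|\in\cA_t$. So $\cA_t$ is a vector lattice of functions on a finite set, and it contains the constants. It thus consists of the functions of an $r$-valued function $Y(t)$ of $X(t)$.

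For regular $s\le t$ we have $P_{s,t}\cA_t=\operatorname{range}P_{s,b}=\cA_s$. This shows that $p(s,t)$ is invertible. It also completes the proof of (b), since $K_{s,t}=P_{s,t}$ when $[s,t]$ is not active.

Let $J_0=[a_0,b_0]$ be active with regular endpoints. The minors of a stochastic matrix are at most $1$ in absolute value. Expanding the determinant along a column shows that every column of $p(a_0,t)$ has an entry of size at least $e^{-\Lambda(J_0)}/r$. This gives (a).

By additivity, some active $J=[a_1,b_1]\subseteq J_0$ with regular endpoints has $\Lambda(J)\le\eta$. Hadamard's inequality shows that each row of $p(s,t)$ has an entry of size at least $(\det p(s,t))^2\ge1-2\Lambda(s,t)$. For small $\eta$, the matrices $p(a_1,t)$ are therefore within $O(\eta)$ of permutation matrices. Label the values of $Y(t)$ so that each of these permutations is the identity. Then $p(s,t)=p(a_1,s)^{-1}p(a_1,t)$ is close to the identity, so its large entries are the diagonal ones.
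\end{proof}

\section{Gaussian Intervals}\label{sec:gauss}

Call an interval \emph{Gaussian} if, for all $s\le t$ in it, $W(s,t)$ is normal (possibly degenerate) and independent of $(X(s),X(t))$. On a Gaussian interval $W$ has independent increments. We shall find an active Gaussian interval under the following condition.

\begin{assumption}\label{a2}
One of the following holds, all the cumulants involved being finite.
\begin{enumerate}[label=(\alph*)]
\item $\kappa_k(W(s,t))=0$ for $3\le k<2d$, and $\kappa_{2d}(W(s,t))\le0$. Moreover,
\[
\kappa_{2d}(W(s,u))=\kappa_{2d}(W(s,t))+\kappa_{2d}(W(t,u))
\]
whenever $s\le t\le u$ and $X(t)$ takes all $d$ values with positive probability.
\item $\rho^2$ is additive over adjacent intervals, and $\kappa_4(W(s,t))\le0$.
\end{enumerate}
\end{assumption}

The inequality in (a) allows for the loss of part of the top moment in a weak limit. The number $2d$ comes from the following lemma.

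\begin{lemma}\label{lem:mix}
Let $\pi_1,\dots,\pi_r$ be positive with sum $1$, and let $a_x,b_x$ be real. If the Taylor coefficients of orders $3,\dots,2r$ of $\log\sum_x\pi_xe^{a_xz+b_xz^2/2}$ vanish, then the pairs $(a_x,b_x)$ are all equal.
\end{lemma}

\begin{proof}
Adding a constant to every $b_x$, we may assume that $b_x>0$. Let $h$ be the density of $\sum_x\pi_x\mathcal N(a_x,b_x)$ minus the normal density with the same mean and variance. Then $h$ is orthogonal to all polynomials of degree at most $2r$.

A nontrivial linear combination of $k$ normal densities with distinct variances has at most $2k-2$ zeros \cite[Proposition 7]{KMV}. Sign changes persist under a small perturbation of the variances, so $h$ changes sign at most $2r$ times. Hence $qh\ge0$ for some nonzero polynomial $q$ of degree at most $2r$, which forces $h=0$. Distinct functions $e^{az+bz^2/2}$ are linearly independent, and the claim follows.
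\end{proof}

\begin{proposition}\label{prop:gauss}
Under Assumptions \ref{a1} and \ref{a2}, if some interval is active, then some active interval is Gaussian.
\end{proposition}

\begin{proof}
Take $J=[a,b]$ from Proposition \ref{prop:slow}, with $\eta\le1/4$ to be fixed in Step 5. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $d$ and $p_0$, and on $\theta$ where it appears.

In case (b), put $m=4$. In case (a), put $m=\max(4,2r)$ and $\chi(s,t)=-\kappa_m(W(s,t))$. Then $\chi$ is non-negative and additive on the regular times. Indeed, it vanishes if $m<2d$. If $m=2d$, then either $r=d$ and Assumption \ref{a2} applies, or $r=1$ and the increments are independent. In both cases (a) and (b), $\|W(s,t)\|_m\le C\rho(s,t)$.

For a partition $a=t_0\le\dots\le t_n=b$ by regular times, write $Y_i=Y(t_i)$ and $\xi_i=W(t_{i-1},t_i)$, and define $\rho_i,\Lambda_i,\chi_i,p_i$ in the same way as $\xi_i$. Put
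\[
f_i(x)=\E[\xi_i\mid Y_{i-1}=x],\qquad \zeta_i=\xi_i-f_i(Y_{i-1}),\qquad v_i(x)=\E[\zeta_i^2\mid Y_{i-1}=x].
\]
Note that $|f_i|\le C\rho_i$ and $\|\zeta_i\|_m\le C\rho_i$. The \emph{mesh} of the partition is $\max_i\diam[t_{i-1},t_i]$.

\medskip\noindent\emph{Step 1: a bound valid for every partition.} We claim that
\begin{equation}\label{eq:sum}
\sum_i\E|\zeta_i|^k\le C,\qquad 2\le k\le m .
\end{equation}
By \eqref{eq:stay}, the event that $Y_j=x$ throughout a block of consecutive indices has probability at least $p_0/2$. Given such an event, every increment of $W$ has $k$th moment at most $C$.

Let $c_i(x)=\E[\xi_i\mid Y_{i-1}=Y_i=x]$, so that $|c_i|\le C$. Given $Y_0=\dots=Y_n=x$, the $\xi_i$ are independent. The Marcinkiewicz--Zygmund inequality therefore gives
\[
\sum_i\E\big[|\xi_i-c_i(x)|^k;\,Y_{i-1}=Y_i=x\big]\le C .
\]
For $x\ne y$, let $E_i$ be the event that $Y_j=x$ for $j<i$ and $Y_j=y$ for $j\ge i$. These events are disjoint, and $\p(E_i)\ge c\,p_i(x,y)$. Given $E_i$, the increments $W(a,t_{i-1})$ and $W(t_i,b)$ have the laws that they have given constant blocks, and $\xi_i$ has its law given $(Y_{i-1},Y_i)=(x,y)$. Hence
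\[
\E\big[|\xi_i-c_i(x)|^k;\,Y_{i-1}=x,Y_i=y\big]\le C\,\E\big[|\xi_i-c_i(x)|^k;E_i\big]\le C\,\E\big[1+|W(a,b)|^k;E_i\big].
\]
The right side has sum at most $C$. Since $\E|\zeta_i|^k\le2^k\E|\xi_i-c_i(Y_{i-1})|^k$, we obtain \eqref{eq:sum}.

\medskip\noindent\emph{Step 2: partitions of small mesh exist.} We first show that $\sum_i\rho_i^m\le C$. In case (b) this follows from additivity. In case (a), suppose that $\rho_i>0$. The variable $f_i(Y_{i-1})/\rho_i$ takes at most $r$ values, so the Hankel matrix of its moments of orders $0,\dots,2r$ is singular. That of $\mathcal N(0,1)$ is not. If $(\E\zeta_i^m+\chi_i)/\rho_i^m$ were sufficiently small, the two matrices would be too close for this to hold. Thus $\rho_i^m\le C(\E\zeta_i^m+\chi_i)$, and the bound follows from \eqref{eq:sum} and $\chi(J)\le C$.

For every $t\in J$ and $\epsilon>0$ there is a regular $t'\in[t,b]$ with $\diam[t,t']\le\epsilon$. Take $t'=b$ if $[t,b]$ is not active, and otherwise take $t'$ in a small active initial segment. An arbitrary partition is thus approximated by the regular partition with points $\min_{j\ge i}t_j'$, where $t_0'=a$. So $\sum_i\rho_i^m\le C$ for all partitions.

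Now apply \eqref{eq:cut} repeatedly, starting at $a$. Each piece contains two times at distance greater than $\epsilon$, so the procedure stops after finitely many steps. This yields a partition of mesh at most $5\epsilon$, and hence a regular one of mesh at most $6\epsilon$.

\medskip\noindent\emph{Step 3: a Lyapunov condition.} We show that, after passing to an active subinterval with regular endpoints,
\begin{equation}\label{eq:lyap}
\sum_i\E\zeta_i^m\le C\cdot\text{mesh},\qquad\text{and in case (a) }\chi\equiv0 .
\end{equation}
In case (b), $\sum_i\E\zeta_i^4\le C\sum_i\rho_i^4$, which suffices. In case (a), the idea is to continue the moment identities to windows whose endpoints are in the wrong order.

We use matrix power series in $z$ modulo $z^{m+1}$, normed by the sum of the row-sum norms of their coefficients. For regular $s\le t$, let
\[
F(s,t)(x,y)=\E[e^{zW(s,t)};Y(t)=y\mid Y(s)=x].
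\]
These matrices are multiplicative. They are invertible, because their constant terms are. Let $\pi(s)$ be the law of $Y(s)$ as a row vector, and let $\one$ be the column of ones. For regular $s,t\in J$ in \emph{either} order, define $M_k$ and $D$ by
\begin{gather*}
\sum_{k\le m}M_k(s,t)\frac{z^k}{k!}=\pi(s)F(a,s)^{-1}F(a,t)\one,\\
D(s,t)=M_m(s,t)+\chi(a,t)-\chi(a,s)-(m-1)!!\,M_2(s,t)^{m/2}.
\end{gather*}
For $s\le t$ we have $M_k(s,t)=\E W(s,t)^k$, and so $D(s,t)=0$.

The kernel $D$ is a finite sum of products, say $D(s,t)=\langle\phi(s),\psi(t)\rangle$ in a finite-dimensional space. Choose an active subinterval with regular endpoints on which the span of the $\phi(s)$ has minimal dimension. Cut it at a regular time into active pieces $J'$ and $J''$, in this order. For $t\in J''$, the vector $\psi(t)$ is orthogonal to $\phi(J')$. By minimality, the span of $\phi(J')$ contains $\phi(J'')$. So $D$ vanishes on $J''\times J''$, in both orders. We replace $J$ by $J''$; Steps 1 and 2 remain valid.

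Fix $i$, and put $s=t_{i-1}$, $t=t_i$ and $\omega_i=\Lambda_i+\E\zeta_i^2+\E\zeta_i^m$. Regarding $f_i$ as a diagonal matrix, write
\[
F(s,t)=e^{zf_i}(I+N)p_i,\qquad (Np_i)(x,y)=\E[e^{z\zeta_i}-1;Y_i=y\mid Y_{i-1}=x].
\]
Then $N$ has no constant term, and $\|N\|\le C\min(\rho_i,\omega_i)$. To see the bound by $\omega_i$ for the linear coefficient of $Np_i$, note that its off-diagonal entries are at most $C(\Lambda_i\E\zeta_i^2)^{1/2}$ and its rows sum to zero. Since $\pi(t)=\pi(s)p_i$ and $p_i\one=\one$,
\begin{align*}
\pi(s)F(s,t)\one&=\pi(s)e^{zf_i}\one+(\E e^{z\zeta_i}-1)+O(\rho_i\omega_i),\\
\pi(t)F(s,t)^{-1}\one&=\pi(s)(I+N)^{-1}e^{-zf_i}\one\\
&=\pi(s)e^{-zf_i}\one-(\E e^{z\zeta_i}-1)+O(\rho_i\omega_i).
\end{align*}
For even $k\ge2$, the drift terms cancel on subtraction, leaving
\[
M_k(s,t)-M_k(t,s)=2\E\zeta_i^k+O(\rho_i\omega_i).
\]
In particular, $M_2(s,t)$ and $M_2(t,s)$ differ by $O(\omega_i)$. Both are $O(\rho_i)$ and $m/2\ge2$, so their $(m/2)$th powers differ by $O(\rho_i\omega_i)$. The equation $D(s,t)=D(t,s)$ now gives
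\[
\E\zeta_i^m+\chi_i=O(\rho_i\omega_i).
\]
Since $\chi_i\ge0$ and $\sum_i\omega_i\le C$, this proves \eqref{eq:lyap}.

\medskip\noindent\emph{Step 4: replacement by conditionally normal increments.} From now on, $o(1)$ refers to a sequence of regular partitions with mesh tending to $0$. Let
\[
F_i=F(t_{i-1},t_i),\qquad \hat F_i=e^{zf_i+z^2v_i/2}p_i .
\]
We claim that $\sum_i\|F_i-\hat F_i\|=o(1)$, both for the truncated series and for the untruncated matrices at a fixed imaginary argument $z$.

Expand $e^{-zf_i}(F_i-\hat F_i)$ in $z$. The constant term is zero. The coefficients of orders $k=1,2$ have zero row sums, and their off-diagonal entries are at most
\[
C\Lambda_i^{1-k/m}(\E\zeta_i^m)^{k/m}+C\rho_i^2\Lambda_i .
\]
The higher coefficients, or the Taylor remainder, are at most $C(\E|\zeta_i|^3+\E\zeta_i^m)$. All these bounds have sum $o(1)$, by \eqref{eq:sum}, \eqref{eq:lyap} and H\"older's inequality. This proves the claim.

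Products of consecutive $F_i$ have norm at most $C$. Expanding $\prod(F_i+(\hat F_i-F_i))$ over a window shows that it differs from $\prod F_i$ by at most $C(\exp(C\sum_i\|F_i-\hat F_i\|)-1)$. Hence, uniformly over windows $[s,t]$ of the partition and in both senses,
\begin{equation}\label{eq:AV}
F(s,t)(x,y)=\E[e^{zA+z^2V/2};Y(t)=y\mid Y(s)=x]+o(1).
\end{equation}
Here $A=\sum f_i(Y_{i-1})$ and $V=\sum v_i(Y_{i-1})$, with sums taken over the window. By \eqref{eq:sum}, $0\le V\le C$.

\medskip\noindent\emph{Step 5: all states have the same drift and variance.} Let
\[
\lambda_f=\max\Big|\sum(f_i(x)-f_i(1))\Big|,\qquad \lambda_v=\max\Big|\sum(v_i(x)-v_i(1))\Big|,
\]
where the maxima run over states $x$ and windows of the partition. We show that both tend to $0$ if $\eta$ is small.

Put $A'=A-\sum f_i(1)$ and $V'=V-\sum v_i(1)$. Let $\cJ$ count the indices in the window with $Y_i\ne Y_{i-1}$. Splitting the window at these indices gives
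\begin{equation}\label{eq:switch}
|A'|\le(1+\cJ)\lambda_f,\qquad|V'|\le(1+\cJ)\lambda_v .
\end{equation}
By \eqref{eq:stay}, $\E2^{\cJ}\le e^{2\eta}$, and therefore
\begin{equation}\label{eq:rare}
\E[(1+\cJ)^m;\cJ\ge1]\le C\eta .
\end{equation}

In case (a), let $\lambda=\max(\lambda_f,\lambda_v^{1/2})$. Suppose that $\lambda>0$, and take a window attaining it. By \eqref{eq:switch} and \eqref{eq:rare},
\[
\E e^{zA'/\lambda+z^2V'/(2\lambda^2)}=\sum_x\pi_xe^{a_xz+b_xz^2/2}+O(\eta),
\]
where $\pi_x\ge p_0$, $a_1=b_1=0$ and $\max_x\max(|a_x|,|b_x|)=1$. These parameters range over a compact set. By Lemma \ref{lem:mix}, the logarithm of the sum has a coefficient of some order $k\in\{3,\dots,m\}$ with absolute value at least $c$. If $\eta$ is small in terms of $d$ and $p_0$, the logarithm of the left side has one of absolute value at least $c/2$. But \eqref{eq:AV} shows that this coefficient is $\lambda^{-k}o(1)$, because $\kappa_k(W(s,t))=0$ for $3\le k\le m$. Hence $\lambda\to0$.

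In case (b), \eqref{eq:AV} gives $\rho(s,t)^2=\Var A+\E V+o(1)$. So $\Var A$ is additive up to $o(1)$, and the sums $A$ over non-overlapping windows have covariance $o(1)$. Suppose that $\lambda_f$ stays away from $0$ along a subsequence, and take a window $[s,t]$ attaining it. The events $\{A'=0\}$ and $\{|A'|=\lambda_f\}$ each have probability at least $p_0/2$, so $\Var A\ge c\lambda_f^2$. Since $\max_i|f_i|=o(1)$, we can cut the window into $r+1$ parts, each carrying a fraction $1/(r+1)+o(1)$ of $\Var A$. The standardized sums over these parts are asymptotically orthonormal. By \eqref{eq:switch} and \eqref{eq:rare}, each lies within $C\eta^{1/2}$ of the $r$-dimensional space $L^2(Y(s))$. This is impossible for small $\eta$, so $\lambda_f\to0$.

Still in case (b), \eqref{eq:AV} now gives $\kappa_4(W(s,t))=3\Var V+o(1)$. On a window attaining $\lambda_v$, we have $\Var V\ge c\lambda_v^2$ as before. Since $\kappa_4\le0$, we conclude that $\lambda_v\to0$.

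\medskip\noindent\emph{Step 6: conclusion.} Fix regular $s\le t$ in $J$, and include them in the partitions. By \eqref{eq:AV} and Step 5,
\[
\E[e^{i\theta W(s,t)};Y(t)=y\mid Y(s)=x]=e^{i\theta\sum f_j(1)-\theta^2\sum v_j(1)/2}\,p(s,t)(x,y)+o(1).
\]
So $W(s,t)$ is normal and independent of $(Y(s),Y(t))$.

Now let $[s,t]\subseteq J$ be any active interval. Choose regular $s'\le t'$ in it such that $[s,s']$ and $[t',t]$ have small diameter and $[t',t]$ is active. By Proposition \ref{prop:slow}(b),
\[
K_{s,t}=e^{-\theta^2\rho(s',t')^2/2}K_{s,s'}P_{s',t'}K_{t',t}.
\]
Let the two diameters tend to $0$ and use \eqref{eq:KP}. We obtain $K_{s,t}=e^{-\theta^2\rho(s,t)^2/2}P_{s,t}$. This identity is trivial on intervals that are not active, so $J$ is Gaussian.
\end{proof}

\section{The Central Limit Theorem for $R(t)$}\label{sec:clt}

Fix $d\ge2$, and for each $n$ let $(X_n,R_n)$ be a $d$-state reward model on $[0,T_n]$.

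\begin{assumption}\label{a3}
The map $t\mapsto R_n(0,t)$ is right continuous with left limits in $L^2$. The quantity $\sigma_n^2=\sup_{s\le t}\Var R_n(s,t)$ is positive, and
\[
j_n^2=\sigma_n^{-2}\sup_t\Var R_n(t-,t)\to0 .
\]
\end{assumption}

Only rewards paid at deterministic times contribute to $j_n$. In the model of \cite{FG}, Assumption \ref{a3} holds as soon as $\sigma_n\to\infty$. Put
\[
W_n(s,t)=\frac{R_n(s,t)-\E R_n(s,t)}{\sigma_n},\qquad\rho_n(s,t)=\|W_n(s,t)\|_2,\qquad\tau_n(t)=\rho_n(0,t)^2 .
\]

\begin{theorem}\label{thm:clt}
Suppose that Assumption \ref{a3} holds. Consider the following conditions, in which suprema are over $0\le s\le t\le T_n$ and the cumulants that appear are required to exist.
\begin{enumerate}[label=(\roman*)]
\item For each $\theta$, $\sup|\E e^{i\theta W_n(s,t)}-e^{-\theta^2\rho_n(s,t)^2/2}|\to0$.
\item The variances are asymptotically additive,
\begin{equation}\label{eq:add}
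\sup|\rho_n(s,t)^2-\tau_n(t)+\tau_n(s)|\to0,
\end{equation}
and for each $\theta$,
\[
\sup\E\Big|\E[e^{i\theta W_n(s,t)}\mid X_n(s),X_n(t)]-e^{-\theta^2\rho_n(s,t)^2/2}\Big|\to0 .
\]
\item $\sup|\kappa_k(W_n(s,t))|\to0$ for $k=3,\dots,2d$.
\item \eqref{eq:add} holds, and $\limsup_n\sup\kappa_4(W_n(s,t))\le0$.
\end{enumerate}
Then (i) and (ii) are equivalent, and each of (iii) and (iv) implies them. Conversely, they imply (iii) if the family $\{W_n(s,t)^{2d}\}$ is uniformly integrable, and (iv) if $\{W_n(s,t)^4\}$ is. Under any of the four conditions, $\Var R_n(0,T_n)\sim\sigma_n^2$ and
\[
\frac{R_n(0,T_n)-\E R_n(0,T_n)}{\sqrt{\Var R_n(0,T_n)}}\Rightarrow\mathcal N(0,1).
\]
More generally, if $t_{n,1}\le\dots\le t_{n,k}$ and $\tau_n(t_{n,j})\to u_j$, then $(W_n(0,t_{n,j}))_{j\le k}\Rightarrow(B(u_j))_{j\le k}$, where $B$ is standard Brownian motion.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Given their equivalence, the converse statements follow from convergence of moments. The final assertions follow from (ii), because the increments are conditionally independent given the states. Note here that \eqref{eq:add} and $\sup\rho_n=1$ force $\tau_n(T_n)\to1$.

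It remains to derive (ii) from each of (i), (iii) and (iv). Suppose that one of these holds and that (ii) fails. Pass to a subsequence along which one of the quantities in (ii) stays away from $0$ on some windows $[s_n,t_n]$.

\medskip\noindent\emph{The limit model.} Fix a nonprincipal ultrafilter, and let $\T$ be the ultraproduct of the ordered sets $[0,T_n]$. Its points are sequences of times, compared along the ultrafilter. It has a first and a last point. By a diagonal argument, every decreasing sequence of intervals in $\T$ has a common point. As in Remark \ref{rem:limit}, the limits of the finite-dimensional distributions of $(X_n,W_n(0,\cdot))$ define a $d$-state reward model $(X,W)$ on $\T$. It is centered, and $\rho=\lim\rho_n$. This last fact is immediate under (i), and follows from bounded fourth moments under (iii) or (iv). We reach a contradiction if we show that $\T$ is Gaussian.

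The model satisfies Assumption \ref{a2}. Under (i), its increments are normal. Under (iv), use Fatou's lemma. Under (iii), all moments of order less than $2d$ converge, and so
\[
-\kappa_{2d}(W(s,t))=\lim\E W_n(s_n,t_n)^{2d}-\E W(s,t)^{2d}\ge0 .
\]
Suppose that $X(t)$ takes every value with positive probability. For $0<k<2d$, the mixed moment $\E[W_n(s_n,t_n)^kW_n(t_n,u_n)^{2d-k}]$ equals
\[
\sum_x\frac{\E[W_n(s_n,t_n)^k;X_n(t_n)=x]\;\E[W_n(t_n,u_n)^{2d-k};X_n(t_n)=x]}{\p(X_n(t_n)=x)},
\]
and therefore converges to the mixed moment of $W$. The binomial theorem now gives the required additivity.

The model also has an exit property:
\begin{equation}\label{eq:exit}
\begin{gathered}
\text{if }\diam[s,t]>4\epsilon>0,\text{ then some }u\in[s,t]\text{ has}\\
\rho(s,u)=2\epsilon\text{ and }\diam[s,u]\le4\epsilon .
\end{gathered}
\end{equation}
To see this, let $u_n$ be the first time after $s_n$ at which $\rho_n(s_n,\cdot)\ge2\epsilon$. The overshoot is at most $j_n$. The mirror image of \eqref{eq:exit} holds too, with $u_n=\sup\{u\le t_n:\rho_n(u,t_n)\ge2\epsilon\}$.

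\medskip\noindent\emph{Removal of the Gaussian intervals.} Let $\cI$ be a finite family of non-overlapping Gaussian intervals. Delete from $W$ the reward earned on these intervals, and call the result $W^{\cI}$. Then $(X,W^{\cI})$ is a reward model. Condition on $X$ at $s$, $t$ and the endpoints of the intervals in $\cI$. This shows that $W(s,t)-W^{\cI}(s,t)$ is normal and independent of $(X(s),X(t),W^{\cI}(s,t))$. Its variance $g_{\cI}(s,t)$ is additive and at most $1$.

Choose families $\cI_k$ along which $g_{\cI_k}(\T)$ tends to its supremum over all families, and take a limit along an ultrafilter. We obtain a $d$-state reward model $(X,\widetilde W)$ and an additive function $0\le g\le1$ such that
\begin{equation}\label{eq:dec}
(X(s),X(t),W(s,t))\overset{d}{=}\big(X(s),X(t),\widetilde W(s,t)+\mathcal N(0,g(s,t))\big),
\end{equation}
where the normal term is independent of the rest. Hence $\tilde\rho^2=\rho^2-g$, and cumulants of order at least $3$ are unchanged. So $\widetilde W$ satisfies Assumption \ref{a2}.

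It satisfies \eqref{eq:cut} as well. Let $[s,t]$ have $\tilde\rho$-diameter greater than $\epsilon$. Apply \eqref{eq:exit} repeatedly to obtain $s=u_0\le u_1\le\cdots$, and finish with $u_i=t$ once the remaining $\rho$-diameter is at most $4\epsilon$. If the sequence is infinite, then $g(u_{i-1},u_i)\to0$, so $\tilde\rho(u_{i-1},u_i)\to2\epsilon$. In either case there is a first $i$ for which $[s,u_i]$ has $\tilde\rho$-diameter greater than $\epsilon$. This diameter is at most $5\epsilon$, since $\tilde\rho\le\rho$. The argument from the right end is the same. Thus $\widetilde W$ satisfies Assumption \ref{a1}.

Suppose that some interval is active for $\widetilde W$. By Proposition \ref{prop:gauss}, some interval is both active and Gaussian for $\widetilde W$. It has a subinterval $J=[s,t]$ with $\tilde\rho(s,t)>0$. By \eqref{eq:dec}, $J$ is Gaussian for $W$. Let $\cI_k'$ consist of $J$ and the parts of the members of $\cI_k$ that lie outside $J$. Then
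\[
g_{\cI_k'}(\T)=g_{\cI_k}(\T)+\rho(s,t)^2-g_{\cI_k}(s,t)\longrightarrow\sup_{\cI}g_{\cI}(\T)+\tilde\rho(s,t)^2,
\]
which is impossible. So all increments of $\widetilde W$ vanish, and \eqref{eq:dec} says that $\T$ is Gaussian.
\end{proof}

Since Theorem \ref{thm:clt} covers arbitrary sequences of models, it has a uniform version.

\begin{corollary}
For every $d\ge2$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $(X,R)$ be a $d$-state reward model on $[0,T]$, right continuous with left limits in $L^2$, and let $\sigma^2=\sup_{s\le t}\Var R(s,t)>0$. Suppose that $\Var R(t-,t)\le\delta\sigma^2$ and $|\kappa_k(R(s,t))|\le\delta\sigma^k$ for all $s\le t$ and $3\le k\le2d$. Then the law of $R(0,T)$ is within Kolmogorov distance $\epsilon$ of the normal law with the same mean and variance.
\end{corollary}

\begin{proof}
Counterexamples with $\delta=1/n$ would contradict Theorem \ref{thm:clt}.
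\end{proof}

\section{Scaling Limits of $R(t)$}\label{sec:scaling}

We now fix a single model and ask what can replace Brownian motion. No moment conditions are imposed.

\begin{assumption}\label{a4}
$(X,R)$ is a $d$-state reward model on $[0,\infty)$. There are deterministic functions $a$ and $b$, with $b(T)\to\infty$, such that the processes
\[
\big((R(0,uT)-a(uT))/b(T):u\ge0\big)
\]
converge in finite-dimensional distributions to $W$ as $T\to\infty$. The limit is continuous in probability, and $W(u)$ is nondegenerate for $u>0$.
\end{assumption}

By Lamperti's theorem \cite{Lam}, \cite[Theorem 2.1.1]{EM}, any such limit is self-similar: there is $H>0$ with $W(c\,\cdot)\overset{d}{=}c^HW(\cdot)$ for all $c>0$.

\begin{theorem}\label{thm:lk}
Under Assumption \ref{a4}, there is a process $L$ on $\R$ with stationary increments such that
\begin{equation}\label{eq:WL}
W(e^t)-W(e^s)=\int_s^te^{Hu}\,dL(u),
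\end{equation}
the integral being defined by parts. Moreover, for $t_0\le\dots\le t_n$,
\begin{equation}\label{eq:fdd}
\E\exp\Big(i\sum_j\theta_jL(t_{j-1},t_j)\Big)=\alpha\,e^{(t_1-t_0)\Psi(\theta_1)}\cdots e^{(t_n-t_{n-1})\Psi(\theta_n)}\gamma,
\end{equation}
where $\alpha$ and $\gamma$ are real row and column vectors of some length $r\le d$, and
\begin{equation}\label{eq:lk}
\Psi(\theta)=\diag(\psi_1(\theta),\dots,\psi_r(\theta))+\int_\R e^{i\theta y}\,\nu(dy).
\end{equation}
Here the $\psi_j$ are characteristic exponents of L\'evy processes, and $\nu$ is a matrix of finite signed measures.
\end{theorem}

\begin{remark}
Apart from the signs of $\nu$, $\alpha$ and $\gamma$, these are the formulas for a \emph{time-homogeneous} Markov additive process with $r$ states. For $d=1$ they reduce to the representation of self-similar processes with independent increments in \cite{JPY}. We do not claim that every matrix function of the form \eqref{eq:lk} occurs.
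\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lk}]
\emph{Step 1: construction of $L$.} By Remark \ref{rem:limit}, $W$ is the reward of a $d$-state model, whose state we denote by $X_\infty$. Conditioning on $X_\infty(1)$ gives $\p(E\cap E')\le C\,\p(E)\p(E')$, for events $E$ and $E'$ determined by the increments of $W$ before and after time $1$. By self-similarity, the same bound holds at every positive time.

Choose $K$ with $C\,\p(|W(u,1)|>K)\le1/2$ for all $u\le1$. Decomposing according to the first passage time, as in Ottaviani's inequality, gives
\[
\p\Big(\max_{u\in U}|W(u)|>y+K\Big)\le2\,\p(|W(1)|>y)
\]
for finite $U\subseteq(0,1]$. So $W$ is a.s.\ bounded on the rationals of each bounded interval, and a measurable version is a.s.\ locally essentially bounded. We may therefore define
\[
L(s,t)=e^{-Ht}W(e^s,e^t)+H\int_s^te^{-Hu}W(e^s,e^u)\,du .
\]
In terms of the stationary process $\xi(t)=e^{-Ht}W(e^t)$, this equals $\xi(t)-\xi(s)+H\int_s^t\xi(u)\,du$. Thus $L$ has stationary increments, is continuous in probability, and satisfies \eqref{eq:WL}. Also, $L(s,t)$ depends only on the increments of $W$ in $[e^s,e^t]$. So $(X^*,L)$ is a $d$-state reward model, where $X^*(t)=X_\infty(e^t)$. The process $X^*$ need not be stationary.

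\medskip\noindent\emph{Step 2: the matrices.} Let $U$ and $F$ range over bounded measurable functionals of the increments of $L$ before and after time $0$, respectively. A subscript $t$ denotes a shift by $t$. Let $\mathcal E$ be the real vector space of the $F$'s, modulo those with $\E UF=0$ for all $U$. The class $[F]$ is determined by $\E[F\mid X^*(0)]$, so $r=\dim\mathcal E\le d$. Put $\alpha[F]=\E F$ and $\gamma=[1]$.

For a bounded functional $\Phi$ of the increments in $[0,h]$, define
\[
T_h(\Phi)[F]=[\Phi F_h].
\]
This is well defined by stationarity, and it extends linearly to complex $\Phi$. We have
\[
T_{h+h'}(\Phi\Phi'_h)=T_h(\Phi)T_{h'}(\Phi'),\qquad\alpha T_h(\Phi)\gamma=\E\Phi,\qquad\|T_h(\Phi)\|\le C\,\E|\Phi| .
\]
The last bound holds because the matrix entries have the form $\E[U\Phi F_h]$ for fixed bounded $U$ and $F$.

Since $F_h\to F$ in $L^1$, the semigroup $T_h(e^{i\theta L(0,h)})$ tends to $I$ as $h\downarrow0$, locally uniformly in $\theta$. It therefore equals $e^{h\Psi(\theta)}$ for a continuous function $\Psi$, and \eqref{eq:fdd} follows. Put $G=\Psi(0)$, so that $\alpha G=0$ and $G\gamma=0$.

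\medskip\noindent\emph{Step 3: moving cones.} Let
\[
\cK_t=\{[F]:\E[F_t\mid X^*(t)]\ge0\}.
\]
This cone is a linear image of the intersection of a subspace with an orthant of dimension at most $d$. It is thus polyhedral, with at most $2^d$ extreme rays. It contains $[F]$ for every $F\ge0$, and so spans $\mathcal E$. If $[F]\in\cK_t$, then $\E UF\ge0$ for all $U\ge0$. Hence $|\E UF|\le\|U\|_\infty\,\alpha[F]$ for all $U$, and the section $\{k\in\cK_t:\alpha k=1\}$ is a compact base of $\cK_t$. The Markov property gives
\begin{equation}\label{eq:cone}
T_h(\Phi)\cK_{t+h}\subseteq\cK_t\qquad\text{for }\Phi\ge0 .
\end{equation}

In particular, the sections of $e^{tG}\cK_t$ form a decreasing family of convex bodies in the hyperplane $\{\alpha k=1\}$. Such a family is Hausdorff continuous wherever its volume is continuous. So $t\mapsto\cK_t$ is continuous at each point of a set $\cD$ with countable complement. Shrinking $\cD$, we may take it to be invariant under rational shifts.

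Let $\cZ$ be the set of real matrices for which every extreme ray of every $\cK_t$, $t\in\cD$, consists of eigenvectors. This is an algebra of simultaneously diagonalizable matrices, and it contains $I$. It is therefore spanned by nonzero projections $\Pi_1,\dots,\Pi_q$ with sum $I$ and $\Pi_j\Pi_l=0$ for $j\ne l$, where $q\le r$. For $t\in\cD$, each extreme ray of $\cK_t$ lies in the range of one $\Pi_j$, and $e^Z\cK_t=\cK_t$ for all $Z\in\cZ$.

\medskip\noindent\emph{Step 4: $\Psi$ is bounded modulo $\cZ$.} For a trigonometric polynomial $\varphi(y)=\sum_lc_le^{i\theta_ly}$, write $\Psi[\varphi]=\sum_lc_l\Psi(\theta_l)$. Let $\varphi$ be real, with $\varphi(0)=0$ and $|\varphi|\le1$. Then $1\pm\varphi\ge0$, and
\[
T_\epsilon\big(1\pm\varphi(L(0,\epsilon))\big)=I+\epsilon(G\pm\Psi[\varphi])+O(\epsilon^2).
\]
Multiply by $e^{\epsilon Z}$, put $\epsilon=h/n$, take the $n$th power, and let $n\to\infty$. By \eqref{eq:cone},
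\begin{equation}\label{eq:adm}
e^{h(G\pm\Psi[\varphi]+Z)}\cK_{t+h}\subseteq\cK_t
\end{equation}
for $Z\in\cZ$, $t\in\cD$ and rational $h>0$.

We claim that the distance from $\Psi[\varphi]$ to $\cZ$ is bounded over all such $\varphi$. If not, there are decompositions $\Psi[\varphi_n]=Z_n+M_n$ with $Z_n\in\cZ$, $M_n\perp\cZ$, $\|M_n\|\to\infty$ and $M_n/\|M_n\|\to M$. For $c>0$, take rational $h_n$ with $h_n\|M_n\|\to c$. Apply \eqref{eq:adm} with $Z=\mp Z_n$, and use the continuity of the cones at $t$. The result is $e^{\pm cM}\cK_t\subseteq\cK_t$.

So $(e^{cM}:c\in\R)$ is a continuous group of automorphisms of $\cK_t$. It permutes finitely many extreme rays, and hence fixes each of them. This holds for all $t\in\cD$, so $M\in\cZ$. But $M\perp\cZ$ and $\|M\|=1$, a contradiction.

\medskip\noindent\emph{Step 5: the formula.} Fix $t\in\cD$, and choose $k_j\in\cK_t$ in the range of $\Pi_j$ with $\alpha k_j=1$. Then $\pr M=\sum_j(\alpha Mk_j)\Pi_j$ is a linear projection onto $\cZ$. If $k_j=[F]$, then $\alpha T_h(\Phi)k_j=\E[\Phi_{-h}F]$, which is non-negative for $\Phi\ge0$ and equals $1$ for $\Phi=1$. So $\theta\mapsto\alpha e^{h\Psi(\theta)}k_j$ is a characteristic function. Consequently
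\[
\psi_j(\theta)=\alpha\Psi(\theta)k_j=\lim_{h\downarrow0}h^{-1}\big(\alpha e^{h\Psi(\theta)}k_j-1\big)
\]
is a continuous limit of compound Poisson exponents, and hence a L\'evy exponent.

Let $\Psi_1=\Psi-\pr\Psi$. Step 4, applied to the real and imaginary parts of $\varphi-\varphi(0)$, gives
\[
\Big\|\sum_lc_l\Psi_1(\theta_l)\Big\|\le C\sup_y\Big|\sum_lc_le^{i\theta_ly}\Big| .
\]
By the Bochner--Eberlein theorem \cite[Theorem 1.9.1]{Rudin}, a continuous function that satisfies this inequality is the Fourier transform of a finite measure. The measure is real, since $\Psi_1(-\theta)=\overline{\Psi_1(\theta)}$. A basis adapted to the $\Pi_j$ now gives \eqref{eq:lk}, with each $\psi_j$ repeated according to the rank of $\Pi_j$.
\end{proof}

\section{The Continuous Case}\label{sec:cont}

When the limit has continuous paths, the matrices have a probabilistic meaning and the classification has a converse. By a \emph{step process} we mean one with piecewise constant paths and finitely many jumps on bounded intervals.

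\begin{theorem}\label{thm:cont}
Suppose that Assumption \ref{a4} holds and that $W$ has continuous paths.
\begin{enumerate}[label=(\alph*)]
\item $W$ has the law of \eqref{eq:class}, with $(\beta(t),\varsigma(t))=(\beta_{\iota(t)},\varsigma_{\iota(t)})$. Here $\beta_j\in\R$, $\varsigma_j\ge0$, and $\iota$ is a stationary step process on $\{1,\dots,q\}$, $q\le d$, that is independent of $B$. Its law is given by matrices of order at most $d$:
\begin{equation}\label{eq:regime}
\p(\iota(t_0)=j_0,\dots,\iota(t_n)=j_n)=\alpha\Pi_{j_0}e^{(t_1-t_0)G}\Pi_{j_1}\cdots e^{(t_n-t_{n-1})G}\Pi_{j_n}\gamma .
\end{equation}
Moreover, $\iota$ is a function of a finite state, possibly non-stationary, Markov process.
\item $W(1)$ is normal if and only if $(\beta,\varsigma)$ is a deterministic constant.
\end{enumerate}
Conversely, let $H>0$, and let $(\beta,\varsigma)$ be a stationary step process, independent of $B$, that is a function of a finite state Markov process. Then \eqref{eq:class} is the scaling limit of the reward of a discrete-time chain on the same state space.
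\end{theorem}

\begin{proof}
We keep the notation of the previous proof. The process $L$ now has continuous paths.

We first show that $\p(|L(0,h)|>\epsilon)=o(h)$. Let $S_h=T_h(1\{|L(0,h)|\le\epsilon\})$. Then $\|S_h^k-e^{khG}\|$ is at most $C$ times the probability that one of $k$ consecutive increments of length $h$ exceeds $\epsilon$ in absolute value. By path continuity, this tends to $0$ uniformly over $kh\le1$. Fix $\tau\in(0,1]$ so small that $\int_0^\tau e^{uG}du$ is invertible, and let $n=\lfloor\tau/h\rfloor$. The identity
\[
\frac{S_h-I}{h}\cdot h\sum_{k<n}S_h^k=S_h^n-I
\]
shows that $(S_h-I)/h\to G$. Hence $\p(|L(0,h)|\le\epsilon)=\alpha S_h\gamma=1+o(h)$.

By \eqref{eq:fdd}, $1-\E\cos\theta L(0,h)=O(h)$ uniformly for $|\theta|\le1$. Thus $\E\min(L(0,h)^2,1)=O(h)$. Put $\ell_h=L(0,h)1\{|L(0,h)|\le1\}$. The two estimates together give $\E|\ell_h|^3=o(h)$, and Taylor's formula yields
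\[
e^{h\Psi(\theta)}=e^{hG}+i\theta T_h(\ell_h)-\tfrac12\theta^2T_h(\ell_h^2)+o(h).
\]
Separating real and imaginary parts, we find that $\Psi(\theta)=G+i\theta D_1-\theta^2D_2/2$ for real matrices $D_1$ and $D_2$. Since $\Psi-\pr\Psi$ is bounded, both lie in $\cZ$. So
\[
D_1=\sum_j\beta_j\Pi_j,\qquad D_2=\sum_j\varsigma_j^2\Pi_j,
\]
where the coefficients of $D_2$ are non-negative because each $\psi_j$ is a L\'evy exponent.

The right side of \eqref{eq:regime} is consistent and shift invariant. To interpret it, shift $t_0,\dots,t_n$ into $\cD$, and represent each extreme ray by its point with $\alpha k=1$. The vector $\gamma$ is a convex combination of these points of $\cK_{t_n}$. If $k$ is such a point of $\cK_{t_i}$, then by \eqref{eq:cone}, $e^{(t_i-t_{i-1})G}k$ is a convex combination of those of $\cK_{t_{i-1}}$. The weights define a Markov chain, run backward in time, with at most $2^d$ states at each step. Label a point by $j$ if it lies in the range of $\Pi_j$. The labels then have the law \eqref{eq:regime}.

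So \eqref{eq:regime} defines a stationary process $\iota$. On any finite set of times, it is a coordinate of a Markov chain on $\{1,\dots,2^d\}\times\{1,\dots,q\}$. By compactness, as in Remark \ref{rem:limit}, the same is true on all of $\R$. Since $\p(\iota(h)\ne\iota(0))=O(h)$, the expected number of changes along the dyadic partitions of a bounded interval is bounded. Hence $\iota$ has a version that is a step process.

Let $B'$ be a two-sided Brownian motion independent of $\iota$, and put
\[
L'(s,t)=\int_s^t\beta(u)\,du+\int_s^t\varsigma(u)\,dB'(u).
\]
Condition on $\iota$, approximate the resulting integrals by Riemann sums, and use \eqref{eq:regime}. The Lie product formula then shows that $L'$ satisfies \eqref{eq:fdd}. So $L'$ and $L$ have the same law. Letting $s\to-\infty$ in \eqref{eq:WL} and changing variables gives \eqref{eq:class}. This proves (a).

For (b), sufficiency is clear. Suppose that $W(1)$ is $\mathcal N(\mu,v)$. Put $\tilde\beta_j=\beta_j-H\mu$ and $\tilde v_j=\varsigma_j^2-2Hv$, and define
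\[
M_\pm(t)=\exp\int_{-\infty}^t\Big(\pm e^{Hu}\tilde\beta_{\iota(u)}+\tfrac12e^{2Hu}\tilde v_{\iota(u)}\Big)du .
\]
Compute $\E e^{\pm W(e^t)}$ once by self-similarity and once by conditioning on $\iota$. This gives $\E M_\pm(t)=1$ for all $t$.

Let $j$ be a regime of positive probability. The probability that $\iota=j$ throughout $[0,t]$ is $\alpha\Pi_je^{t\Pi_jG\Pi_j}\gamma$. This is a nonzero exponential polynomial, so it does not decay faster than every exponential. If $\tilde v_j>0$, or if $\tilde v_j=0\ne\tilde\beta_j$, then one of $M_\pm(t)$ grows doubly exponentially on this event, which contradicts $\E M_\pm(t)=1$. So each such regime has $\tilde v_j<0$ or $\tilde v_j=\tilde\beta_j=0$. If the first alternative occurs, then for large $t$ we have $M_+(t+1)\le M_+(t)$ a.s., with strict inequality on an event of positive probability. This is again a contradiction. Thus $(\beta,\varsigma^2)=(H\mu,2Hv)$.

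For the converse, let $(\beta,\varsigma)$ be a function of the Markov process $Y$. Take the chain $(Y(\log k):k\ge1)$ with reward
\[
R(t)=\sum_{1\le k\le t}\big(k^{H-1}\beta(\log k)+k^{H-1/2}\varsigma(\log k)\,\epsilon_k\big),
\]
where the $\epsilon_k$ are standard normal, independent of each other and of $Y$. Given $(\beta,\varsigma)$, the process $R(uT)/T^H$ is Gaussian with independent increments. Its mean and variance are Riemann sums, which converge to the conditional mean and variance of \eqref{eq:class}.
\end{proof}

\begin{remark}
By (a), neither reflected Brownian motion nor fractional Brownian motion with $H\ne1/2$ is a scaling limit of a finite state model, whatever its rates. By (b), once a continuous scaling limit exists, normality at one time forces it to be Gaussian with independent increments. The Markov process constructed in (a) may have more than $d$ states, so the characterization is exact for the class of all finite state models, rather than for each $d$ separately.
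\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{The number of moments}
The first example freezes slowly, as in the strongly critical regime of \cite{EVW}.

\begin{proposition}\label{prop:sharp}
For every $d\ge2$ there is a weakly ergodic $d$-state jump process, with bounded and strictly positive rates and a bounded reward rate, such that for $T_n=n$ Assumption \ref{a3} holds and
\[
\sup_{s\le t\le n}|\kappa_k(W_n(s,t))|\to0,\qquad 3\le k\le2d-1,
\]
but the standardized reward converges to a law supported on $d$ points.
\end{proposition}

\begin{proof}
Let $z_x$ and $w_x$ be the nodes and weights of $d$-point Gauss--Hermite quadrature. The law $\sum_xw_x\delta_{z_x}$ has the moments of $\mathcal N(0,1)$ up to order $2d-1$. Let $X(0)$ have law $w$, and put
\[
Q(t,x,y)=\frac{w_y}{(t+2)\log(t+2)}\quad(x\ne y),\qquad R(t)=\int_0^tz_{X(s)}\,ds .
\]
The state is resampled from $w$ at a rate with infinite integral. So $X$ is weakly ergodic, and $X(t)$ has law $w$ for every $t$. For each $\epsilon>0$, the probability of a jump in $[\epsilon n,n]$ tends to $0$. Hence
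\[
\sup_{s\le t\le n}\big|R(s,t)-(t-s)z_{X(n)}\big|/n\to0
\]
boundedly in probability. Thus $\sigma_n\sim n$, and the assertions follow.
\end{proof}

\paragraph{The need for windows}
Let $X$ start in a state with reward rate $1$ and jump once, at a time-dependent rate, to an absorbing state with reward rate $0$. Then $R(T)$ can have any absolutely continuous law on $[0,T]$. For triangular arrays, therefore, no finite number of moments of the terminal reward alone can imply the CLT, even when $d=2$.

\paragraph{A hidden time-of-day effect}
The Markov process in Theorem \ref{thm:cont} cannot always be taken time-homogeneous, even though the regime process is stationary. For $j=1,2,3$, let $g_j(t)=1+\frac12\cos(t-2\pi j/3)$. Let $Y$ be the jump process on $\{0,1,2,3\}$, started at time $-\infty$, whose nonzero rates are
\[
Q(t,0,j)=g_j(t)^2,\qquad Q(t,j,0)=1-g_j'(t)/g_j(t)>0 .
\]
Since $\sum_jg_j(s)g_j(t)=3+\frac38\cos(t-s)$, state $0$ is left at the constant rate $27/8$. An excursion from $0$ that starts at time $s$ lasts longer than $u$ with probability
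\[
\frac8{27}\sum_jg_j(s)^2\,e^{-u}\,\frac{g_j(s+u)}{g_j(s)}=e^{-u}\,\frac{8+\cos u}{9},
\]
whatever the value of $s$. So $\beta(t)=1\{Y(t)\ne0\}$ is a stationary alternating renewal process, and $\int_0^u\beta(\log s)\,ds$ is the scaling limit of a four-state model.

The Laplace transform of the excursion length has poles at $-1$ and $-1\pm i$. The transform of a phase-type law has only one pole of maximal real part \cite{OC}. Hence $\beta$ is not a function of any time-homogeneous finite state jump process.

\end{document}
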